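# Model-Dependent Generalization Bounds: Impossible for Interpolators, Exact for Near-Interpolators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalization bound is *model-dependent* if it sees the sample only through the learned model and its training error. Bartlett and Long (2021) showed that such bounds can miss benign overfitting of the least-norm interpolator. Their result applies to bounds that are roughly monotone in the sample size and valid for finitely supported distributions. We determine what happens when validity is required only for Gaussian data.

For interpolators, the failure persists without monotonicity, at every large sample size, and for every regularizer. It persists even when the target and the noise level are known. Over a polynomial range of norms, we also show that the usual norm-based bound cannot be improved, even in its constant.

For any small positive ridge parameter, the answer reverses. We give an explicit function of the norm and the training error that bounds the test error for every covariance matrix. It is asymptotically exact when the covariance has bounded trace. Under power-law spectra it tracks the test error of near-interpolators, while every bound for the interpolator diverges polynomially on some instance.

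## 1 INTRODUCTION

Classical generalization bounds take two inputs from the sample: the training error, and a property of the trained model such as its norm. *Can a bound of this form predict the test error of a model trained below the noise floor?*

The least-norm interpolator can have vanishing excess risk on noisy data (Bartlett et al., 2020). For Gaussian features, a norm-based bound detects this if it is given the covariance matrix (Koehler et al., 2021). Bartlett and Long (2021) considered bounds that lack such knowledge. They exhibited distributions on which the excess risk vanishes, yet every model-dependent bound on it exceeds a constant for most sample sizes.

Their theorem leaves the Gaussian case open. The bound must hold for all sub-Gaussian distributions of unit scale, and the proof defeats it with a distribution on $\Theta(n)$ points, whose samples contain repeats. The proof also compares different sample sizes, so it needs a monotonicity condition. It does not address near-interpolators, whose training error is positive. For those, Wang et al. (2024) proved that the norm grows rapidly under power-law spectra, and argued that data-dependent bounds are therefore needed.

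**Our results.** We settle the Gaussian case for both kinds of estimator. For interpolators, even a bound designed for one given instance fails on that instance (Theorem 1.3). Knowing the algorithm does not improve on uniform convergence over a norm ball (Theorem 1.5). For near-interpolators, we construct a model-dependent bound that is asymptotically equal to the test error (Theorem 1.6).

**Implications.** For Gaussian data, the obstruction found by Bartlett and Long comes from the training error being exactly zero. Once it is positive, a large norm is useful information: our bound *decreases* with the norm. The same norm growth that makes all bounds diverge for the interpolator makes ours exact for near-interpolators (Corollary 1.7).

### 1.1 Related works

**Limits of generalization bounds.** Nagarajan and Kolter (2019), Negrea et al. (2020) and Zhou et al. (2020) rule out certain forms of uniform convergence. Model-dependent bounds are more general, since they only need to hold at the algorithm's output. Gastpar et al. (2024) prove impossibility results for bounds that may also see the sample, over rich families of distributions.

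**Bounds that use the covariance.** Koehler et al. (2021) and Zhou et al. (2024) prove sharp uniform bounds for Gaussian features in terms of Gaussian widths. Generalized cross-validation (Golub et al., 1979; Wei et al., 2022) uses the empirical Gram matrix. Our bound uses neither.

### 1.2 Notations

A *model* $(\Sigma,\beta^\star,\sigma)$, with $\sigma>0$, is the law of $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $Y=X^\top\beta^\star+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. We stack $n$ independent samples as the rows of $\mathbf X\in\mathbb R^{n\times p}$ and write $\mathbf y=\mathbf X\beta^\star+\boldsymbol\varepsilon$. The errors are
$$\mathcal E_{\rm train}(\beta)=\tfrac1n\|\mathbf y-\mathbf X\beta\|_2^2,\qquad \mathcal E_{\rm test}(\beta)=\sigma^2+(\beta-\beta^\star)^\top\Sigma(\beta-\beta^\star).$$

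For a fixed $\sigma$, let $\mathcal G$ be the class of models with $\operatorname{tr}\Sigma\le1$ and $\|\beta^\star\|_2\le1$. On this class, bounding the test error is equivalent to bounding the excess risk. The trace norm is $\|\cdot\|_{\rm tr}$. The letters $c,C$ denote positive constants that may change between lines.

### 1.3 Our contributions

**Definition 1.1.** Fix $n,p,\delta$, an estimator $\hat\beta$ and a class of models. A measurable function $U:\mathbb R^p\times[0,\infty)\to[0,\infty]$ is a *$\delta$-valid model-dependent bound* if, under every model in the class,
$$\Pr\big[\mathcal E_{\rm test}(\hat\beta)>U\big(\hat\beta,\mathcal E_{\rm train}(\hat\beta)\big)\big]\le\delta .$$
It is *output-only* if it ignores its second argument.

The function $U$ may depend arbitrarily on everything that was fixed. For interpolators the two notions coincide, and they give the type of bound studied by Bartlett and Long.

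**Definition 1.2.** An *interpolation rule* is a measurable map $\mathcal A(\mathbf X,\mathbf y)$, defined when $\mathbf X$ has rank $n$, such that $\mathbf X\mathcal A(\mathbf X,\mathbf y)=\mathbf y$ and $\mathcal A(L\mathbf X,L\mathbf y)=\mathcal A(\mathbf X,\mathbf y)$ for all invertible $L$. For a norm $\|\cdot\|$ and $\varrho>0$, the *regularized regressor* is
$$\hat\beta_\varrho\in\operatorname*{argmin}_\beta\ \mathcal E_{\rm train}(\beta)+\varrho\|\beta\|^2 .$$

Any rule that depends only on the set of interpolators qualifies, such as minimizing a regularizer over that set. For these rules we only consider models with $\operatorname{rank}\Sigma\ge n$. With the Euclidean norm, $\hat\beta_\varrho$ is the ridge regressor, and $\hat\beta_0$ denotes the least-norm interpolator.

**Main problems.** *1.* Can a bound that is valid only for Gaussian data certify benign overfitting of an interpolator? *2.* What is the best such bound? *3.* Do the answers change when $\varrho>0$?

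**Theorem 1.3 (Failure on each instance).** Fix an interpolation rule and a model $(\Sigma,\beta^\star,\sigma)$. Let $K>0$ and an integer $k\ge0$ satisfy $n\ge8\max\{K,1\}(k+1)$ and $\operatorname{rank}\Sigma\ge n+k$. Suppose $U$ is $\delta$-valid on the models $(\Sigma',\beta^\star,\sigma)$ with
$$\|\Sigma'-\Sigma\|_{\rm tr}\le(3+5K)\sum_{i>k}\lambda_i .$$
Then, under $(\Sigma,\beta^\star,\sigma)$,
$$\Pr\big[U\le(1+K)\sigma^2\big]\le(1+4K)^{(k+1)(k+2)/4}\,\delta+2e^{-n/20}.$$

Take $k=0$ and $K=1$. If $U$ is valid on $\mathcal G$, then under *every* model in $\mathcal G$ with $\operatorname{tr}\Sigma\le1/9$, it exceeds $2\sigma^2$ with probability at least $1-\sqrt5\,\delta-2e^{-n/20}$.

**Example 1.4.** Let $p=n^2$, $\Sigma=\operatorname{diag}(\tfrac14,p^{-2},\dots,p^{-2})$ and $\|\beta^\star\|_2\le1$. The excess risk of $\hat\beta_0$ tends to zero (Bartlett et al., 2020). Suppose $U$ is given $\beta^\star$ and $\sigma$ exactly, and $\Sigma$ up to $8/n^2$ in trace norm. Taking $k=K=1$ shows that, for every $n\ge16$, we still have $U>2\sigma^2$ with probability at least $1-12\delta-2e^{-n/20}$.

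For the second problem, let $\mu_a$ be the law of $\sqrt{ae^S}\,\omega$, where $S$ is uniform on $[0,1]$ and $\omega$ is an independent uniform unit vector. It is supported on the shell $a\le\|\beta\|_2^2\le ea$.

**Theorem 1.5 (The norm bound cannot be improved).** Let $p\ge2n$ and $\varrho_n\ge0$. Let $U_n$ be output-only bounds that are $\delta$-valid on $\mathcal G$ for the ridge regressor $\hat\beta_{\varrho_n}$. Suppose
$$a_n/n\to\infty,\qquad K_n\to\infty,\qquad K_n/n\to0,\qquad \varrho_na_nK_n\to0 .$$
Then, for every $\gamma\in(0,1)$,
$$\limsup_{n\to\infty}\ \mu_{a_n}\Big\{\beta:\ U_n(\beta)\le(1-\gamma)\min\{\|\beta\|_2^2/n,\ K_n\}\Big\}\le\delta .$$

For $B\ge\|\beta^\star\|_2$, Koehler et al. (2021, Corollary 1) bound the test error of all interpolators of norm at most $B$ by $(1+o(1))B^2\operatorname{tr}\Sigma/n$. Theorem 1.5 with $\varrho_n=0$ matches this, including the constant, whenever $n\ll B^2\ll n^2$.

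We turn to the third problem. Given $\sigma,B>0$, set
$$\ell=\sqrt{2\log(23n/\delta)},\qquad\eta=5\sqrt\ell\,n^{-1/4},\qquad\bar\sigma=(1+\eta^2)\sigma,$$
$$\Psi(D)=\sigma^2+\bar\sigma^2\tan^2\Big(\min\big\{\arccos[D/\bar\sigma]_0^1+\eta,\ \tfrac\pi2\big\}\Big).$$
Here $[\cdot]_0^1$ clips to $[0,1]$, and $\tan\frac\pi2=\infty$. With $\tau=\mathcal E_{\rm train}(\hat\beta_\varrho)$, our bound is
$$U^\star=\Psi(D),\qquad D=\frac{\tau+\varrho\|\hat\beta_\varrho\|\,(\|\hat\beta_\varrho\|-B)}{\sqrt\tau}.$$
For large $n$ and large norm, it reads
$$U^\star\approx\frac{\sigma^4\,\tau}{\big(\tau+\varrho\|\hat\beta_\varrho\|^2\big)^2}.\tag{1}$$
We measure its accuracy on the scale $\Theta(t)=\arccos(\sigma/\sqrt t)$, which increases from $0$ to $\pi/2$ on $[\sigma^2,\infty]$.

**Theorem 1.6 (An exact bound for near-interpolators).** Fix any norm and any $\varrho>0$, and suppose $\|\beta^\star\|\le B$.

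1. For every $p$, every $\Sigma$, and every noise variance in $(0,\sigma^2]$, the bound $U^\star$ is $\delta$-valid.
2. Suppose the noise variance equals $\sigma^2$ and $\mathbb E\|X\|_*\le1$ in the dual norm. Then, with probability at least $1-\delta$,
$$0\le\Theta(U^\star)-\Theta\big(\mathcal E_{\rm test}(\hat\beta_\varrho)\big)\le C(\eta+\varrho^{1/4}),$$
where $C$ depends only on $\sigma$ and $B$.

Part 2 applies to ridge regression on all of $\mathcal G$. If $\eta,\varrho\to0$ and the test error stays bounded, then $U^\star-\mathcal E_{\rm test}\to0$. There is no lower limit on $\varrho$. In particular, $U^\star\to\sigma^2$ in Example 1.4 for all sufficiently small $\varrho_n>0$.

Since $\Psi$ is nonincreasing, the AM–GM inequality also gives a valid output-only bound:
$$U^\circ=\Psi\Big(2\sqrt{\varrho\|\hat\beta_\varrho\|(\|\hat\beta_\varrho\|-B)_+}\Big)\approx\frac{\sigma^4}{4\varrho\|\hat\beta_\varrho\|^2}.$$
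This explains the condition $\varrho_na_nK_n\to0$ in Theorem 1.5.

Finally, fix $\alpha>1$ and let $z_\alpha=\sum_{i\ge1}i^{-\alpha}$. Let $\mathcal G_\alpha\subset\mathcal G$ contain the models with $\lambda_i=e^{-t}i^{-\alpha}/z_\alpha$ for some $t\in[0,1]$.

**Corollary 1.7 (Power-law spectra).** Let $p\ge2n$, fix $r_0>0$, and consider ridge regression with $0\le\varrho_n\le r_0n^{-\alpha}$. Define $U^\star$ and $U^\circ$ with $B=1$ and confidence parameter $1/n$. Uniformly over $\mathcal G_\alpha$, we have $\mathcal E_{\rm test}\le C$ with probability tending to one. Moreover:

1. If $\varrho_n=0$ and the bounds $U_n$ are $\delta$-valid on $\mathcal G$, there are models in $\mathcal G_\alpha$ under which
$$\Pr\big[U_n\le\min\{cn^{\alpha-1},\,n/\log n\}\big]\le\delta+o(1).$$
2. If $\varrho_n>0$, then $U^\star-\mathcal E_{\rm test}\to0$ in probability, uniformly over $\mathcal G_\alpha$.
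3. If $\varrho_n=r_0n^{-\alpha}$, then $U^\circ\le C$ with probability tending to one.

The constants depend only on $\alpha$, $\sigma$ and $r_0$.

### 1.4 Organization

Section 2 collects standard facts. Section 3 proves the two lower bounds, Section 4 proves Theorem 1.6, and Section 5 treats power-law spectra. Sections 6 and 7 discuss earlier techniques and limitations. The two key propositions are proved in the Appendix.

## 2 PRIMER ON GAUSSIAN MATRICES

Let $G\in\mathbb R^{n\times m}$ have independent standard Gaussian entries, and let $W=GG^\top$.

**Fact 2.1 (Concentration).** An $L$-Lipschitz function of a standard Gaussian vector $g\in\mathbb R^d$ exceeds its mean by $L\ell$ with probability at most $e^{-\ell^2/2}$. Also, $\sqrt{d-1}\le\mathbb E\|g\|_2\le\sqrt d$. The Chernoff bound $(te^{1-t})^{d/2}$ controls $\Pr[\chi^2_d\ge td]$ for $t>1$ and $\Pr[\chi^2_d\le td]$ for $t<1$. By Jensen's inequality, it also applies to convex combinations of $\chi^2_d$ variables.

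**Fact 2.2 (Wishart matrices; Muirhead, 1982).** Let $m\ge n$.

- The density of $W$ is proportional to $(\det W)^{(m-n-1)/2}e^{-\operatorname{tr}W/2}$.
- The matrix $W^{-1/2}G$ has orthonormal rows and is independent of $W$.
- The determinant of $W$ is a product of independent $\chi^2_i$ variables, $m-n<i\le m$.
- For an independent $\xi\sim\mathcal N(0,I_n)$, the variable $\xi^\top W^{-1}\xi$ is distributed as a ratio $\chi^2_n/\chi^2_{m-n+1}$ of independent variables.

**Fact 2.3 (Extreme singular values).** Let $j=m-n+1\ge1$. Then $\Pr[\lambda_{\min}(W)\le cj^2/m]\le2^{-j}+e^{-cm}$ for an absolute $c>0$ (Rudelson and Vershynin, 2009). For $M\succeq0$, we have $\mathbb E\|GM^{1/2}\|_{\rm op}\le\sqrt{n\|M\|_{\rm op}}+\sqrt{\operatorname{tr}M}$ (Gordon, 1985).

**Fact 2.4 (Gaussian min-max theorem; Gordon, 1985; Thrampoulidis et al., 2015).** Let $S_1\subset\mathbb R^m$ and $S_2\subset\mathbb R^n$ be nonempty compact sets, for any $m,n$. Let $\psi$ be continuous, and let $g,\zeta$ be independent standard Gaussian vectors. Then
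$$\Pr\Big[\min_{w\in S_1}\max_{u\in S_2}\langle u,Gw\rangle+\psi(w,u)\le0\Big]\le2\Pr\Big[\min_{w\in S_1}\max_{u\in S_2}\|u\|_2\langle g,w\rangle+\|w\|_2\langle\zeta,u\rangle+\psi(w,u)\le0\Big].$$
Convexity is not required.

## 3 FAILURE AT INTERPOLATION

### 3.1 A Gaussian model that imitates a given one

We replace the tail of $\Sigma$ by a rescaled sample covariance matrix. A sample from the new model is an invertible matrix times something close to a sample from the old one. An interpolation rule does not see that matrix. The next result, proved in Appendix A, says how close the two samples are.

**Proposition 3.1.** Let $q\ge1$, $m>n$ and $\nu=m-n+q$. Let $W$ be as in Section 2, and let $Z\in\mathbb R^{n\times q}$ be an independent standard Gaussian matrix. Then the density of $Z$ is everywhere at most $\big(\frac m{m-n}\big)^{q(q+1)/4}$ times the density of $(W/\nu)^{-1/2}Z$.

*Proof of Theorem 1.3.* Put $q=k+1$, $\nu=\lfloor n/(2K)\rfloor$ and $m=n+\nu-q$. The assumption on $n$ gives $\nu\ge4q$, and hence $\nu\ge2n/(5K)$ and $m-n\ge3\nu/4$. Therefore
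$$\frac m{m-n}\le1+4K,\qquad\frac m\nu\le1+\frac{5K}2.\tag{2}$$

*The construction.* In an eigenbasis, write $\Sigma=\Sigma_1\oplus\Sigma_2$, where $\Sigma_1$ holds the top $k$ eigenvalues. Let $A$ have $m$ independent rows with law $\mathcal N(0,\Sigma_2)$, and set
$$\Sigma'=\Sigma_1\oplus\nu^{-1}A^\top A .$$
Let $G$ and $Z$ be as above, independent of $A$. Define
$$O=W^{-1/2}G,\qquad L=(W/\nu)^{1/2},\qquad T=L^{-1}Z .$$
By Fact 2.2, the matrices $A,O,T$ are independent. Call their joint law $\mathbb Q$. Let $\mathbb P$ be the same law, except that $T$ is standard Gaussian. Proposition 3.1 and (2) give
$$\mathbb P\le(1+4K)^{q(q+1)/4}\,\mathbb Q.\tag{3}$$

Split $T=[T_1,\ T_0]$, where $T_0$ is the last column. Define
$$\mathbf X=[T_1\Sigma_1^{1/2},\ OA],\qquad\mathbf y=\mathbf X\beta^\star+\sigma T_0,\qquad\hat\beta=\mathcal A(\mathbf X,\mathbf y).$$
Under $\mathbb P$, this is a sample from $(\Sigma,\beta^\star,\sigma)$, because $O$ has orthonormal rows.

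Under $\mathbb Q$, we have $LT=Z$ and $LOA=\nu^{-1/2}GA$. So, given $A$, the pair $(L\mathbf X,L\mathbf y)$ is a sample from $(\Sigma',\beta^\star,\sigma)$. The rule returns the same $\hat\beta$ on it.

Let $\mathcal B$ be the event that $\Sigma'$ lies in the stated trace-norm ball and $U(\hat\beta,0)$ is less than the test error of $\hat\beta$ under $\Sigma'$. Validity gives $\mathbb Q(\mathcal B)\le\delta$. By (3),
$$\mathbb P(\mathcal B)\le(1+4K)^{q(q+1)/4}\delta .$$
We now work under $\mathbb P$.

*The new covariance is in the ball.* The ratio $\operatorname{tr}(A^\top A)/\operatorname{tr}\Sigma_2$ is a convex combination of $\chi^2_m$ variables. It is at most $2m$ except with probability $(2/e)^{m/2}\le e^{-n/20}$. In that case, (2) gives $\|\Sigma'-\Sigma\|_{\rm tr}\le(3+5K)\operatorname{tr}\Sigma_2$.

*The new test error is large.* Write $\hat\beta-\beta^\star=(v_1,v_2)$. Interpolation means $OAv_2=\sigma T_0-T_1\Sigma_1^{1/2}v_1$. The excess risk under $\Sigma'$ is therefore at least
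$$\frac{\|Av_2\|_2^2}\nu\ge\frac{\|OAv_2\|_2^2}\nu\ge\frac{\sigma^2}\nu\operatorname{dist}\big(T_0,\operatorname{range}T_1\big)^2 .$$
The squared distance is $\chi^2_{n-k}$, and $n-k\ge7n/8$. By Fact 2.1 with $t=4/7$, it exceeds $n/2$ except with probability $e^{-n/20}$. In that case the excess risk exceeds $K\sigma^2$.

Outside these two exceptional events, $U\le(1+K)\sigma^2$ implies $\mathcal B$. ∎

### 3.2 Optimality of the norm bound

Here the alternative models are isotropic on a random subspace whose dimension is slightly larger than $n$.

*Proof of Theorem 1.5.* Fix an integer $J$ with $(1-\gamma)e^{1/J}<1$. Let $\mu'_a$ be defined like $\mu_a$, but with $S$ uniform on $[0,1/J]$. Then $\mu_{a_n}$ is the average of the $J$ measures $\mu'_a$ with $a=a_ne^{i/J}$, $0\le i<J$. Fix one of them and put $E=\min\{a/n,K_n\}$. It suffices to show
$$\mu'_a\big\{U_n\le(1-\gamma)e^{1/J}E\big\}\le\delta+o(1).\tag{4}$$

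Let $j=\lceil\sigma^2n/E\rceil$ and $m=n+j-1$. Then $j\to\infty$ and $j=o(n)$, so $m\le p$ for large $n$. Draw $S$ uniformly from $[0,1/J]$. Independently, let $\Pi$ project onto a uniformly random $m$-dimensional subspace. Consider the model
$$(\lambda\Pi,\,0,\,\sigma),\qquad\lambda=e^{-S}\frac{nE}{ma}.$$
Its covariance has trace at most $nE/a\le1$, so the model belongs to $\mathcal G$.

We have $\mathbf X\mathbf X^\top=\lambda W$, with $W$ independent of $S$. Let $g_i$ be the eigenvalues of $W$, and let $\sigma\xi_i$ be the coordinates of $\mathbf y$ in its eigenbasis. The regressor lies in the range of $\Pi$, so its excess risk is
$$F(S):=\lambda\|\hat\beta_{\varrho_n}\|_2^2=\sigma^2\sum_{i=1}^n\frac{\xi_i^2}{g_i}\Big(1+\frac{n\varrho_n}{\lambda g_i}\Big)^{-2}.$$

By Fact 2.3, with probability tending to one,
$$\max_{S,i}\frac{n\varrho_n}{\lambda g_i}\le C\,\frac{\varrho_na\,n^2}{Ej^2}\le C\varrho_naE\to0 .$$
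By Fact 2.2, $\sigma^2\sum_i\xi_i^2/g_i=(1+o_P(1))E$. Hence $F(S)/E\to1$ and $(\log F)'(S)\to0$ in probability, uniformly in $S$.

Now
$$\log\big(\|\hat\beta_{\varrho_n}\|_2^2/a\big)=S+\log\frac{mF(S)}{nE}.$$
Given $(W,\xi)$, the right side is a function of $S$ that tends to the identity in $C^1$, in probability. By change of variables, its law tends to the uniform law on $[0,1/J]$ in total variation. The law of $\hat\beta_{\varrho_n}$ is also rotation invariant. So its total variation distance from $\mu'_a$ tends to zero.

The test error exceeds $(1-\gamma)e^{1/J}E$ with probability tending to one. Averaging the validity of $U_n$ over $(S,\Pi)$ proves (4). ∎

## 4 THE RESIDUAL ANGLE GENERALIZES

Below the noise floor, the size of the training residual says little about the size of the test residual. Their *angles with the noise*, however, agree. Let
$$s=\|\boldsymbol\varepsilon\|_2/\sqrt n,\qquad\mathbf e=\boldsymbol\varepsilon/\|\boldsymbol\varepsilon\|_2 .$$
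For an estimator $\hat\beta$ with residual $\mathbf r=\mathbf y-\mathbf X\hat\beta\ne0$, define
$$\theta_{\rm train}=\angle(\mathbf r,\boldsymbol\varepsilon),\qquad\theta_{\rm test}=\arctan\frac{\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|_2}{s}.$$

**Proposition 4.1.** Let $\Omega:\mathbb R^p\to\mathbb R$ be convex with bounded sublevel sets, and suppose $\eta\le\pi/2$. Under any model, with probability at least $1-20ne^{-\ell^2/2}$, every minimizer of $\mathcal E_{\rm train}+\Omega$ with $\mathbf r\ne0$ satisfies
$$|\theta_{\rm train}-\theta_{\rm test}|\le\eta .$$

The proof is in Appendix B. It remains to read $\theta_{\rm train}$ off the optimality condition.

*Proof of Theorem 1.6.* Write $\hat\beta=\hat\beta_\varrho$. If $\eta>\pi/2$, then $U^\star=\infty$ and both parts are trivial.

Otherwise, we work on the event of Proposition 4.1, intersected with the event that $s$ lies within a factor $1\pm\eta^2$ of the true noise level. By Fact 2.1, the latter fails with probability at most $2e^{-\ell^2/2}$. In particular, $s\le\bar\sigma$.

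Optimality gives
$$\tfrac1n\mathbf X^\top\mathbf r=\varrho\|\hat\beta\|z,\qquad\text{where }\|z\|_*\le1\text{ and }\langle z,\hat\beta\rangle=\|\hat\beta\| .$$
If $\mathbf r=0$, then $\hat\beta=0$ and $\mathbf y=0$. So $\tau>0$ almost surely. Since $\boldsymbol\varepsilon=\mathbf r+\mathbf X(\hat\beta-\beta^\star)$,
$$s\sqrt\tau\cos\theta_{\rm train}=\tfrac1n\langle\mathbf r,\boldsymbol\varepsilon\rangle=\tau+\varrho\|\hat\beta\|\big(\|\hat\beta\|-\langle z,\beta^\star\rangle\big).$$
As $|\langle z,\beta^\star\rangle|\le B$, we obtain
$$0\le\Delta:=\cos\theta_{\rm train}-\frac Ds\le\frac{2B\varrho\|\hat\beta\|}{s\sqrt\tau}.\tag{5}$$

*Part 1.* Let $\phi=\arccos[D/\bar\sigma]_0^1$. If $D\le0$, then $U^\star=\infty$. Otherwise (5) gives $\theta_{\rm train}\le\phi$, so $\theta_{\rm test}\le\phi+\eta$. The excess risk equals $s^2\tan^2\theta_{\rm test}$, which is then at most $U^\star-\sigma^2$.

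*Part 2.* Since $\Theta$ is bounded, we may assume that $\eta$ and $\varrho$ are below a small constant.

The vector $\mathbf X^\top\mathbf e$ has law $\mathcal N(0,\Sigma)$. The map $g\mapsto\|\Sigma^{1/2}g\|_*$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb E\|X\|_*\le2$. Thus $\|\mathbf X^\top\mathbf e\|_*\le1+2\ell$, except with probability $e^{-\ell^2/2}$. The total failure probability is at most $23ne^{-\ell^2/2}=\delta$.

Projecting the residual of any $\beta$ onto $\mathbf e$ gives
$$\sqrt{\mathcal E_{\rm train}(\beta)}\ge s-\frac{(1+2\ell)(\|\beta\|+B)}{\sqrt n}.\tag{6}$$
We bound $\Delta$ in two cases.

- Suppose $\sqrt\tau\ge s/2$. Comparing the objective at $\hat\beta$ and at $\beta^\star$ gives $\varrho\|\hat\beta\|^2\le s^2+\varrho B^2$. So (5) yields $\Delta\le C\sqrt\varrho$.
- Suppose $\sqrt\tau<s/2$. Then (6) forces a large norm, $\|\hat\beta\|-B\ge c/\eta^2$. By (5) we have $D\le s$, and hence $\varrho\|\hat\beta\|/\sqrt\tau\le s/(\|\hat\beta\|-B)$. So (5) yields $\Delta\le C\eta^2$.

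Since $D\le s$ and $s/\bar\sigma\ge1-2\eta^2$, it follows that
$$\cos\phi\ge\cos\theta_{\rm train}-C(\eta^2+\sqrt\varrho).$$
The function $\arccos$ is decreasing and $\frac12$-Hölder. With Proposition 4.1, this gives
$$\phi+\eta\le\theta_{\rm test}+C(\eta+\varrho^{1/4}).$$

Finally,
$$\tan\Theta(\mathcal E_{\rm test})=\frac s\sigma\tan\theta_{\rm test},\qquad\tan\Theta(U^\star)=\frac{\bar\sigma}\sigma\tan\min\{\phi+\eta,\tfrac\pi2\}.$$
Multiplying a tangent by $t>0$ moves the angle by at most $|\log t|/2$. Both factors are $1+O(\eta^2)$, which proves the upper bound. The lower bound is Part 1. ∎

**Remark 4.2 (One more number suffices for the interpolator).** Take the Euclidean norm and $\operatorname{rank}\Sigma\ge n$. As $\varrho\downarrow0$,
$$D\to\frac{\|\hat\beta_0\|_2(\|\hat\beta_0\|_2-B)}{\sqrt n\,\|(\mathbf X\mathbf X^\top)^{-1}\mathbf y\|_2}\qquad\text{almost surely.}$$
By Fatou's lemma, Theorem 1.6 holds for $\hat\beta_0$ with this value of $D$. So the information that a model-dependent bound lacks is a single scalar, the norm of the dual coefficient vector.

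## 5 POWER-LAW SPECTRA

Wang et al. (2024) proved $\mathbb E\|\hat\beta_\varrho\|_2^2=\Omega(n^\alpha)$ at the scale $\varrho\asymp n^{-\alpha}$. We need a high-probability version that extends to $\varrho=0$. As in their argument, we isolate the contribution of the noise.

**Lemma 5.1.** In the setting of Corollary 1.7, with probability at least $1-Ce^{-cn}$,
$$\lambda_{\min}(\mathbf X\mathbf X^\top)\ge cn^{1-\alpha}\qquad\text{and}\qquad\|\hat\beta_{\varrho_n}\|_2^2\ge cn^\alpha .$$

*Proof.* Work in an eigenbasis of $\Sigma$, and let $g_i$ be the eigenvalues of $\mathbf X\mathbf X^\top$. Keeping only the first $2n$ features and applying Fact 2.3 gives the first claim.

By Facts 2.1 and 2.3, the features after the first $\lfloor n/2\rfloor$ have a Gram matrix of norm at most $Cn^{1-\alpha}$. The first $\lfloor n/2\rfloor$ features add a matrix of rank at most $n/2$. So at least $n/2$ of the $g_i$ lie in $[cn^{1-\alpha},Cn^{1-\alpha}]$.

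Write $\hat\beta_{\varrho_n}=\mathbf X^\top(\mathbf X\mathbf X^\top+n\varrho_nI)^{-1}(\mathbf X\beta^\star+\boldsymbol\varepsilon)$. The signal term has norm at most $1$. The noise term has squared norm
$$\sigma^2\sum_i\frac{g_i\,\xi_i^2}{(g_i+n\varrho_n)^2},$$
where the $\xi_i$ are standard Gaussians independent of $\mathbf X$. At least $n/2$ of the coefficients are at least $cn^{\alpha-1}$. Fact 2.1 finishes the proof. ∎

*Proof of Corollary 1.7.* First let $\varrho_n>0$. Optimality gives
$$\varrho_n\|\hat\beta_{\varrho_n}\|_2=\|\mathbf X^\top\mathbf r\|_2/n\ge\sqrt{\tau\,\lambda_{\min}(\mathbf X\mathbf X^\top)/n}.$$
For large $n$, Lemma 5.1 then yields
$$D\ge(\|\hat\beta_{\varrho_n}\|_2-1)\sqrt{\lambda_{\min}(\mathbf X\mathbf X^\top)/n}\ge c .$$
Hence $\mathcal E_{\rm test}\le U^\star\le C$ with probability at least $1-1/n-Ce^{-cn}$. The constants do not depend on $\varrho_n$, so Fatou's lemma extends the bound on $\mathcal E_{\rm test}$ to $\varrho_n=0$.

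Part 2 now follows from Theorem 1.6. Part 3 holds because Lemma 5.1 gives $\varrho_n\|\hat\beta_{\varrho_n}\|_2^2\ge c$.

For Part 1, take any model in $\mathcal G_\alpha$ with $t=0$ and $\|\beta^\star\|_2\le\frac12$. Draw $S$ uniformly from $[0,1]$, and independently a Haar orthogonal matrix $V$. The model
$$\big(e^{-S}V\Sigma V^\top,\ e^{S/2}V\beta^\star,\ \sigma\big)$$
lies in $\mathcal G_\alpha$. Its least-norm interpolator is $e^{S/2}V\hat\beta_0$, where $\hat\beta_0$ is that of the original model. Given $\hat\beta_0$, this vector has law $\mu_a$ with $a=\|\hat\beta_0\|_2^2$.

Theorem 1.5 holds along every sequence $a_n\ge cn^\alpha$, and hence uniformly over such values. Apply it with $\gamma=\frac12$ and $K_n=2n/\log n$. With Lemma 5.1, this proves the claim on average over $(S,V)$. So the claim holds for some choice of $(S,V)$ at each $n$. ∎

## 6 ADDITIONAL RELATED WORKS AND TECHNICAL NOVELTY

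*The lower bounds.* Building the alternative distribution from a ghost sample is the idea of Bartlett and Long (2021). They use an empirical distribution, together with invariance of the interpolator under merging repeated points. We use a Gaussian distribution with an empirical covariance, together with invariance under all invertible row operations. This keeps $n$, $\beta^\star$ and the noise law fixed, which is why neither monotonicity nor exceptional sample sizes appear. The density in Proposition 3.1 is the classical matrix $t$ density (Dickey, 1967).

*The residual angle.* In proportional asymptotics, the residual of regularized least squares is known to behave like a multiple of the noise plus an independent Gaussian vector. See, for example, Celentano et al. (2023). Proposition 4.1 is a finite-sample counterpart that places no condition on the dimension, the covariance, or the curvature of the penalty. Step 2 of its proof is the comparison argument of Koehler et al. (2021) and Zhou et al. (2024). We add a second comparison, for separating directions, over the same set. The Gaussian width appears in both and cancels.

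*Risk estimation.* Generalized cross-validation and its extension to convex penalties (Bellec, 2023) rescale the training error by a factor computed from $\mathbf X$. Formula (1) can be read as recovering that factor from the optimal value of the objective.

## 7 DISCUSSION AND LIMITATIONS

*Unknown noise level.* Exactness in Theorem 1.6 uses $\sigma$, and our lower bounds grant the same knowledge. When $\mathbb E\|X\|_*\le1$, one additional training error can replace it. Let $\hat s^2$ be the least training error over $\|\beta\|\le B$. Then (6) gives $\hat s\le s\le\hat s+2B(1+2\ell)/\sqrt n$, and the right side can serve as $\bar\sigma$ in the bound on the excess risk.

*Early stopping.* Our proof needs the estimator to minimize a fixed convex objective. We do not know whether an analogous bound holds for early-stopped gradient descent.

**Limitations.** Theorem 1.6 is proved only for Gaussian features. For non-Euclidean norms, sub-Gaussian features can behave differently (Barzilai and Shamir, 2026). We do not claim that the rate $\eta$ or the dependence on $\delta$ in Theorem 1.3 is optimal. When $\varrho$ is tiny, evaluating $U^\star$ requires the training error to small relative error.

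## Appendix

### A Proof of Proposition 3.1: the density ratio

Put $a=m+q=n+\nu$. Given $W$, the matrix $T=(W/\nu)^{-1/2}Z$ has density
$$(2\pi\nu)^{-nq/2}(\det W)^{q/2}\exp\big(-\operatorname{tr}(WTT^\top)/(2\nu)\big).$$
Integrating against the Wishart density shows that $T$ has density
$$(2\pi\nu)^{-nq/2}\ \mathbb E\big[(\det W)^{q/2}\big]\ \det(I_q+T^\top T/\nu)^{-a/2}.$$
By Fact 2.2 and telescoping,
$$\mathbb E\big[(\det W)^{q/2}\big]=2^{nq/2}\prod_{i=m-n+1}^m\frac{\Gamma(\frac{i+q}2)}{\Gamma(\frac i2)}=2^{nq/2}\prod_{l=0}^{q-1}\frac{\Gamma(\frac{a-l}2)}{\Gamma(\frac{\nu-l}2)}.$$

Let $t_1,\dots,t_q$ be the eigenvalues of $T^\top T$. The Gaussian density divided by the density of $T$ equals
$$\frac{\nu^{nq/2}}{\mathbb E[(\det W)^{q/2}]}\prod_{i=1}^qe^{-t_i/2}(1+t_i/\nu)^{a/2}.$$
Each factor of the product is largest at $t_i=n$. So the ratio is at most
$$\prod_{l=0}^{q-1}\frac{H_l(a)}{H_l(\nu)},\qquad H_l(z)=\frac{\big(z/(2e)\big)^{z/2}}{\Gamma(\frac{z-l}2)}.$$

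We use the standard inequality $\Gamma'(y)/\Gamma(y)>\log(y-\frac12)$, valid for $y>\frac12$. For $z\ge\nu>q$, it gives
$$(\log H_l)'(z)\le\frac12\log\frac z{z-l-1}\le\frac{l+1}{2(z-q)}.$$
Integrating from $\nu$ to $a$ yields $H_l(a)/H_l(\nu)\le\big(\frac m{m-n}\big)^{(l+1)/2}$. These exponents sum to $q(q+1)/4$. ∎

### B Proof of Proposition 4.1: the residual angle

If $\Sigma=0$, both angles vanish. Otherwise write $\Sigma=MM^\top$, with $M\in\mathbb R^{p\times d}$ of rank $d$, and $\mathbf X=ZM^\top$, with $Z$ standard Gaussian. Condition on $\boldsymbol\varepsilon$ throughout. Define
$$f(v)=\min\{\Omega(\beta):M^\top(\beta^\star-\beta)=v\}.$$
This function is finite and convex on $\mathbb R^d$, hence continuous, and it has compact sublevel sets. A minimizer $\hat\beta$ gives a minimizer $\hat v=M^\top(\beta^\star-\hat\beta)$ of
$$\tfrac1n\|\boldsymbol\varepsilon+Zv\|_2^2+f(v),$$
with $\mathbf r=\boldsymbol\varepsilon+Z\hat v$. Let $\hat b$ be the minimum value.

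For $v\in\mathbb R^d$, put
$$N(v)=\sqrt{s^2+\|v\|_2^2},\qquad\theta(v)=\arctan(\|v\|_2/s),\qquad w=v/N(v).$$
The map $v\mapsto w$ is a homeomorphism onto the open unit ball. We have $\theta(\hat v)=\theta_{\rm test}$ and
$$\|w\|_2=\sin\theta(v),\qquad\frac{\boldsymbol\varepsilon+Zv}{N(v)}=\sqrt n\cos\theta(v)\,\mathbf e+Zw.\tag{7}$$

**Step 1: critical levels.** Divide $[0,\pi/2]$ into at most $n$ closed intervals $I_j$ of equal length at most $\eta/5$. For $b\in\mathbb R$, define
$$V_j(b)=\{v:f(v)\le b,\ \theta(v)\in I_j\},\qquad\rho_b(v)=\sqrt{n(b-f(v))}.$$
For $g\sim\mathcal N(0,I_d)$, define
$$Y_j(b)=\max_{v\in V_j(b)}\frac{\langle g,v\rangle+\rho_b(v)}{N(v)},$$
with the value $-\infty$ if $V_j(b)$ is empty. When finite, $Y_j(b)$ is $1$-Lipschitz in $g$.

The function $b\mapsto\mathbb EY_j(b)$ is nondecreasing. It equals $-\infty$ for small $b$ and tends to $+\infty$ as $b\to\infty$. It is right-continuous, by compactness of the sets $V_j(b)$ and monotone convergence. So we may define
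$$b_j=\min\{b:\ \mathbb EY_j(b)\ge\sqrt n-3\ell\}.$$
These levels do not depend on $Z$.

We also need one auxiliary event. For $\zeta\sim\mathcal N(0,I_n)$, let $\mathbf e'$ be the direction of the component of $\zeta$ orthogonal to $\mathbf e$. Since $\ell\ge2$, and $\eta\le\pi/2$ forces $n\ge3$, Fact 2.1 gives
$$\|\zeta-\sqrt n\,\mathbf e'\|_2\le\sqrt{\ell^2+(\ell+1)^2}\le2\ell\tag{8}$$
except with probability $4e^{-\ell^2/2}$.

**Step 2: no feasible point below the critical level.** Fix $b<b_j$ with $V_j(b)$ nonempty. Apply Fact 2.4 in the variable $w$, with $u$ ranging over the unit sphere. By (7) and the symmetry of $g$,
$$\Pr\big[\exists v\in V_j(b):\|\boldsymbol\varepsilon+Zv\|_2\le\rho_b(v)\big]\le2\Pr\Big[\min_{\theta\in I_j}\big\|\sqrt n\cos\theta\,\mathbf e+\sin\theta\,\zeta\big\|_2\le Y_j(b)\Big].$$
On (8), the minimum is at least $\sqrt n-2\ell$. By Fact 2.1 and the definition of $b_j$, we have $Y_j(b)<\sqrt n-2\ell$ except with probability $e^{-\ell^2/2}$. So the right side is at most $10e^{-\ell^2/2}$.

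The events on the left increase with $b$. Their union over $b<b_j$ therefore has probability at most $10e^{-\ell^2/2}$. The minimizer satisfies $\|\mathbf r\|_2=\rho_{\hat b}(\hat v)$. Hence, outside this union,
$$\theta_{\rm test}\in I_j\quad\Longrightarrow\quad\hat b\ge b_j.\tag{9}$$

**Step 3: no separating direction at the wrong angle.** Let $S_j$ be the compact set of unit vectors $u\in\mathbb R^n$ such that $\angle(u,\mathbf e)$ is at distance at least $4\eta/5$ from $I_j$. Consider the event
$$\exists u\in S_j\quad\forall v\in V_j(b_j):\qquad\langle u,\boldsymbol\varepsilon+Zv\rangle\ge\rho_{b_j}(v).\tag{10}$$
Apply Fact 2.4 to $-Z^\top$, now minimizing over $u$ and maximizing over $w$. By (7) and the symmetry of $\zeta$, the probability of (10) is at most twice the probability that
$$\min_{u\in S_j}\ \max_{v\in V_j(b_j)}\ \frac{\langle g,v\rangle+\rho_{b_j}(v)}{N(v)}-\big\langle u,\ \sqrt n\cos\theta(v)\,\mathbf e+\sin\theta(v)\,\zeta\big\rangle\le0.\tag{11}$$

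Let $\varphi=\angle(u,\mathbf e)$, so that $\langle u,\mathbf e'\rangle\le\sin\varphi$. On (8), the last inner product in (11) is at most
$$\sqrt n\cos\big(\varphi-\theta(v)\big)+2\ell\le\sqrt n\cos(4\eta/5)+2\ell .$$
By Fact 2.1, $Y_j(b_j)\ge\sqrt n-4\ell$ except with probability $e^{-\ell^2/2}$.

Take $v$ to be the maximizer in $Y_j(b_j)$. Since $1-\cos t\ge4t^2/\pi^2$ on $[0,\pi/2]$, the left side of (11) is at least
$$\sqrt n\big(1-\cos(4\eta/5)\big)-6\ell\ge\Big(\frac{64}{\pi^2}-6\Big)\ell>0 .$$
So (10) has probability at most $10e^{-\ell^2/2}$.

**Step 4: the residual is a separating direction.** Discard the exceptional events of Steps 2 and 3 for all $j$. Their total probability is at most $20ne^{-\ell^2/2}$. Choose $j$ with $\theta_{\rm test}\in I_j$. By (9), $\hat b\ge b_j$.

By convexity and optimality of $\hat v$, every $v$ satisfies $f(v)\ge f(\hat v)-\frac2n\langle\mathbf r,Z(v-\hat v)\rangle$. For $v\in V_j(b_j)$, it follows that
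$$\rho_{b_j}(v)^2\le n\big(\hat b-f(v)\big)\le\|\mathbf r\|_2^2+2\langle\mathbf r,Z(v-\hat v)\rangle=2\langle\mathbf r,\boldsymbol\varepsilon+Zv\rangle-\|\mathbf r\|_2^2 .$$
With $\hat u=\mathbf r/\|\mathbf r\|_2$, the AM–GM inequality gives
$$\langle\hat u,\boldsymbol\varepsilon+Zv\rangle\ge\frac{\rho_{b_j}(v)^2+\|\mathbf r\|_2^2}{2\|\mathbf r\|_2}\ge\rho_{b_j}(v).$$

The event (10) does not occur, so $\hat u\notin S_j$. Thus $\theta_{\rm train}$ lies within $4\eta/5$ of $I_j$. This interval contains $\theta_{\rm test}$ and has length at most $\eta/5$, which gives $|\theta_{\rm train}-\theta_{\rm test}|\le\eta$. ∎
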